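# Communication Censoring Versus All Fixed Schedules: A Nearly Tight Gap for Hub-Coupled Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Communication censoring lets the data decide which nodes transmit. We prove that it can save a polynomial factor over every algorithm whose transmissions are scheduled in advance. We consider $n$ workers, each holding a private strongly convex cost of its own $p$ variables, and a hub holding an arbitrary convex cost of all the variables. All costs are smooth, with condition number $\kappa$, and local computation is unrestricted. Let $p=\lceil\log_2 n\rceil$ and $\kappa\le(n/\log n)^{2/3}$. Then every scheduled protocol needs $\Omega(\sqrt\kappa)$ transmissions per worker on average to reach constant accuracy, and every protocol needs $\Omega(\sqrt\kappa)$ rounds. These worst-case bounds allow randomization and arbitrarily encoded messages of polynomial length. We also give a deterministic censored method for the star network. It reaches inverse-polynomial accuracy in $O(\sqrt\kappa\log n)$ rounds, while the average worker transmits only polylogarithmically many bits. Up to logarithmic factors, the gain from censoring in this range is therefore exactly $\sqrt\kappa$, which can be as large as $n^{1/3}$, and it costs no extra rounds. A polynomial gap persists for every sufficiently large constant $p$. The hub cost in our hard instances has an exponentially long description.**

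***Index Terms*—Communication censoring, distributed optimization, communication complexity, lower bounds, acceleration.**

## I. Introduction

We study the convex program

$$x^*=\arg\min_{x=(x_1,\dots,x_n)}\;F(x):=g(x)+\sum_{i=1}^n f_i(x_i).\tag{1}$$

Worker $i$ holds the private cost $f_i:\mathbb R^p\to\mathbb R$, and a hub holds the coupling cost $g:\mathbb R^{np}\to\mathbb R$. This is a consensus optimization problem over $n+1$ nodes in which each worker's cost involves one block of the common variable. Sharing and resource allocation problems have this form, and they are standard applications of the alternating direction method of multipliers (ADMM) [2].

Liu, Xu, Wu, Tian, and Ling [1] proposed communication-censored ADMM (COCA) for networks in which computing is cheap and transmitting is expensive. A node running COCA stays silent until its variable has moved far enough from the last value it sent. Their theorems show that convergence survives this rule. The evidence that it saves communication is numerical, and the observed savings are factors of up to about three.

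Their comparisons raise a basic question. Classical ADMM, weighted ADMM, colored ADMM and random-walk ADMM all decide who transmits without looking at the iterates, whereas COCA decides during the run. *Is this freedom a real resource, or could a better scheduled algorithm always do as well?* Beating one uncensored method cannot answer the question, since another might accelerate, sample, or send richer messages. An answer requires a lower bound against all scheduled algorithms.

We prove such a bound for (1), together with a nearly matching upper bound. For blocks of logarithmic dimension and a general convex hub cost, censoring can reduce the number of transmissions per worker from polynomial in $n$ to polylogarithmic in $n$.

### A. Related Work

COCA has been combined with linearization, quantization and compression [3]–[5]. These works prove convergence and measure the savings experimentally. Lazily aggregated gradients provably save uploads relative to gradient descent when the smoothness constants are sufficiently heterogeneous [6]. In control, event-based sampling beats periodic sampling by a constant factor for a noisy integrator [7]. Other methods save communication by fixing the links or the update order in advance [8], [9], or by following a random walk [10]. Our lower bound covers all methods of this last kind.

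Lower bounds of order $\sqrt\kappa$ on the number of rounds are known under span restrictions on what nodes may compute and send [11]–[13]. Related bounds hold for gradient, proximal and matrix-vector oracles [14], [15]. They do not apply to a worker that knows its whole function and may encode it freely, and they do not separate censoring from random scheduling. We use the bit model of Tsitsiklis and Luo [16]. In that model, tradeoffs between rounds and bits are known for low-dimensional linear programs [17], where they concern at most logarithmically many rounds. Polynomial lower bounds on adaptivity are known for parallel oracle queries to one high-dimensional function [18], [19].

The closest work to our upper bound is that of Dong, Jiang, Lee, Padmanabhan, and Ye [20]. They minimize a sum of low-dimensional convex functions with a nearly linear number of subgradient queries, by choosing adaptively which term to query. Ghadiri et al. [21] obtain a communication protocol from this approach. Robust interior-point methods also refresh local models lazily [22]. Thus a nearly linear number of messages is not new in itself, and [20] has a better dependence on $p$ than we do. The iteration bounds of these methods grow polynomially with $n$. We show that the accelerated rate can be kept, and that adaptive selection cannot be avoided for (1).

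Our lower bound borrows pointer chasing [23], the idea of tree codes [24], and secret sharing from random linear codes [25]. Our algorithm uses Nesterov's acceleration [26] and the entropic smoothing of Bubeck and Eldan [27], whose barrier also appears in [20]. Its damping term rests on the passivity property behind Zames–Falb multipliers [28].

### B. Our Contributions and Paper Organization

Section II defines the models and develops a communication-censored damped accelerated method (CODA). Section III states the results, for smooth costs and strongly convex workers. Theorem 1 bounds from below the rounds of all protocols and the transmissions of all scheduled protocols. Theorem 2 shows that CODA has the accelerated rate on the star network, with a number of transmissions per worker that is polynomial in $p$ and $\log(\kappa/\varepsilon)$, where $\varepsilon$ is the accuracy. Corollary 1 determines the gain from censoring, up to logarithmic factors, when $p=\lceil\log_2n\rceil$ and $\kappa\le(n/\log n)^{2/3}$. To our knowledge, no such separation from all randomized schedules with arbitrary encodings was known. Section IV concludes, and the appendices contain the proofs.

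Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## II. Algorithm Development

### A. Network and Communication Models

*Network Model:* CODA runs on the star whose center is the hub. In the lower bounds every node overhears every transmission, so they hold on all graphs with these $n+1$ nodes.

*Communication Model:* Time proceeds in synchronous rounds. In each round the hub first sends any messages it likes. Then, simultaneously, each worker either stays silent or transmits at most $b$ bits. Worker $i$ knows all of $f_i$. Every node knows $g$ and the problem parameters, has access to shared random coins, and may compute without limit.

A protocol *has accuracy $\varepsilon$* if, on every admissible instance, the hub outputs $x$ with $\|x-x^*\|^2\le\varepsilon$ with probability at least $2/3$. Its *cost* is the number of worker transmissions. Cost and rounds are measured in the worst case over instances and coins.

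A protocol is *scheduled* if workers transmit only in a list of slots drawn in advance, each of which counts as one transmission. The list may depend on the parameters, on $g$ and on the coins, but not on $f_1,\dots,f_n$. The contents of the messages are fully adaptive, and the number of rounds is unlimited. A *censored* protocol is not bound to such a list.

### B. CODA: Communication-Censored Damped Acceleration

Suppose that each $f_i$ is $1$-strongly convex and that all gradients are $\kappa$-Lipschitz. Set

$$J=\lceil\log_2(5\sqrt\kappa)\rceil,\qquad \theta_j=2^{-j}\ \ (1\le j\le J),\qquad \theta=2^{-J-2},\qquad \eta=\frac1{100\kappa},\qquad \delta=\frac{c_0}{p^2},$$

where $c_0$ is a small absolute constant. Iteration $0$ forms epoch $0$. It is followed by $E=\lceil\log_2(84\kappa/\varepsilon)\rceil$ epochs of $2/\theta$ iterations each. Epoch $e$ uses the smoothing level

$$t=t_e:=\frac{\kappa2^{-e}}{np\ln(2\kappa)}.$$

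During this epoch, worker $i$ replaces $f_i$ by the convex function $\psi_i$ whose conjugate is

$$\psi_i^*(s)=t\ln\int_{\mathbb R^p}\exp\Big(\frac{\langle s,z\rangle-f_i(z)}t\Big)\frac{dz}{(2\pi t)^{p/2}}.\tag{2}$$

A transmission is a *record*, which consists of the rounded value, gradient and Hessian of $\psi_i$ at an anchor point. The rounding errors are at most $t\delta^3$, $\sqrt t\,\delta^2$ and $\delta$, in absolute value, Euclidean norm and operator norm, respectively.

Number the records of worker $i$ in the current epoch by $a=1,2,\dots$. Record $a$ has an anchor $\hat x_a$ and a symmetric rounded Hessian $B_a$. It defines a quadratic Taylor model $Q_a$ and a norm $\|h\|_a=(h^TB_ah/t)^{1/2}$. The censoring function is

$$H_i(z)=\min_a\|z-\hat x_a\|_a-\delta,\tag{3}$$

where an empty minimum is $+\infty$.

The hub blends the records as follows. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put

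$$\chi_a(z)=\chi\big(\|z-\hat x_a\|_a^2/\delta^2\big)^{3p},\qquad \pi_a=\chi_a\prod_{a'<a}(1-\chi_{a'}),\qquad \hat f_i=\sum_a\pi_aQ_a.\tag{4}$$

---

**Algorithm 1:** CODA Run by the Hub.

**Require:** $x^0=v^0=0$.

**for** $k=0,1,\dots,2E/\theta$ **do**

1. If $k$ begins an epoch, erase all records.
2. If $k\ge1$, set $x^k=(y^{k-1}+\theta v^{k-1})/(1+\theta)$.
3. To each worker with $H_i(x_i^k)>0$, send an anchor within distance $(\delta/10)\sqrt{t/(2\kappa)}$ of $x_i^k$, and receive its record. All other workers stay silent.
4. Set $s^k=(\nabla\hat f_1(x_1^k),\dots,\nabla\hat f_n(x_n^k))$.
5. For $1\le j\le J$, set $w_j^k=(1-\theta_j)w_j^{k-1}+\theta_js^k$ if $k\ge1$, and $w_j^0=s^0$.
6. Set $u^k=\nabla g(x^k)+2s^k-\frac1J\sum_jw_j^k$ and $y^k=x^k-\eta u^k$.
7. If $k\ge1$, set $v^k=(1-\theta)v^{k-1}+\theta x^k-(\eta/\theta)u^k$.

**end for**

**Output** the last $x^k$.

---

### C. Connection With COCA

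COCA compares a local variable with its last transmitted value, using the Euclidean norm and a geometrically decaying threshold. Rule (3) compares it with the anchors of the current epoch, using their Hessian norms and the geometrically decaying threshold $\delta\sqrt{t_e}$. A worker that is told $x_i^k$ could evaluate (3) itself. We let the hub do so, which keeps the downlink silent as well.

### D. Connection With Nesterov's Method

With $u^k=\nabla F(x^k)$, the updates of $x^k$, $y^k$ and $v^k$ form Nesterov's method. Its iterates may oscillate, which would trigger a threshold rule repeatedly. Each extra term $s^k-w_j^k$ dissipates the energy of motion on the time scale $2^j$. As a result, any significant displacement of a block dissipates a definite amount of energy, whether it takes one iteration or $\sqrt\kappa$ iterations. This limits the number of transmissions.

## III. Lower and Upper Bounds on the Communication Cost

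An instance is admissible if it satisfies the following assumptions, where $\kappa\ge2$.

*Assumption 1 (Convexity):* The cost $g$ is convex, and each $f_i$ is $1$-strongly convex.

*Assumption 2 (Smoothness):* The gradients of $g$ and of each $f_i$ are $\kappa$-Lipschitz.

*Assumption 3 (Scale):* We have $\|x^*\|\le1$, $f_i(0)=0$ and $\|\nabla f_i(0)\|\le\kappa$.

**Theorem 1:** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $p\ge4$, $b\ge1$, and

$$K^*=(nb)^{-C/p}\min\Big\{\sqrt\kappa,\ \Big(\frac n{\log(nb)}\Big)^{1/3}\Big\}.$$

Consider any randomized protocol with $b$-bit messages that has accuracy $1/10$ under Assumptions 1–3.

(i) It has cost at least $n/10$ and uses at least $cK^*$ rounds.

(ii) If it is scheduled, it has cost at least $cnK^*$.

*Proof:* See Appendix A. ■

The hard instance hides a sequence of about $K^*$ secrets. Each secret identifies a small group of workers and one entry in each of their private tables. Those entries share the next secret, which cannot be recovered without hearing from a constant fraction of the group. A censored protocol can call on that group alone. A schedule does not know the group, so it must call on a constant fraction of all workers.

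The difficulty is to encode a long search of this kind in a well-conditioned convex program. Convexity permits mixtures of wrong sequences, and their errors could be amplified at every step. We prevent this by making the groups along two different sequences almost disjoint after the sequences diverge.

**Theorem 2:** Under Assumptions 1–3, for all $n,p\ge1$ and $\varepsilon\in(0,1)$, CODA outputs $x$ with $\|x-x^*\|^2\le\varepsilon$ after $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds on the star network. Its cost is

$$O\big(np^5\log^3\kappa\,\log(\kappa/\varepsilon)\big).$$

The hub sends equally many messages, and each message has $O(p^2\log(np\kappa/\varepsilon))$ bits.

*Proof:* See Appendix B. ■

Giving every worker a slot in every round turns CODA into a scheduled protocol of cost $O(n\sqrt\kappa\log(\kappa/\varepsilon))$. The two theorems therefore give the following comparison.

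**Corollary 1:** Fix $A\ge1$. Let $n$ be large, $p=\lceil\log_2n\rceil$, $2\le\kappa\le(n/\log n)^{2/3}$, $n^{-A}\le\varepsilon\le1/10$, and $C_A\log^3n\le b\le n^A$. Under Assumptions 1–3, the following bounds hold on the star network, with constants depending only on $A$.

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Rounds, any protocol | $\Omega(\sqrt\kappa)$ | $O(\sqrt\kappa\log n)$ |
| Cost, scheduled protocols | $\Omega(n\sqrt\kappa)$ | $O(n\sqrt\kappa\log n)$ |
| Cost, censored protocols | $\Omega(n)$ | $O(n\log^9n)$ |

CODA attains the first and third upper bounds simultaneously.

*Remark 1:* The block dimension need not grow. For constant $p$, $\kappa=n^{2/3}$, $\varepsilon=1/10$ and $b=n$, the scheduled cost is $\Omega(n^{4/3-C/p})$, while CODA has cost $O(n\log^4n)$. The separation also extends to any network of polylogarithmic diameter, because relaying multiplies the number of CODA's messages by at most the diameter.

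*Remark 2:* Theorem 1(i) limits every method in which each block reports polynomially many bits per iteration, including preconditioned, Newton-type and interior-point methods. For $p=\lceil\log_2n\rceil$ and $\kappa=n^{2/3}$, all of them need $\Omega((n/\log n)^{1/3})$ iterations, even if the hub solves arbitrary subproblems exactly.

*Remark 3:* These are worst-case statements about communication. The hard cost $g$ is a multiple of the squared distance to a polytope with exponentially many vertices. CODA evaluates one gradient of $g$ per round, but a transmitting worker must evaluate the smoothing (2). We do not claim that COCA itself attains the bound of Theorem 2.

## IV. Conclusion

For hub-coupled smooth strongly convex problems with small blocks, deciding during the run who transmits gives a saving that no schedule can reproduce. In the range of Corollary 1 the saving is $\sqrt\kappa$ and the optimal number of rounds is preserved, both up to logarithmic factors. Two questions remain open here: the exact scheduled cost when $\kappa\gg n^{2/3}$, and the size of the gap when the coupling has a short description or is purely linear.

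## Appendix A
## Proof of Theorem 1

*Proof:* Symbols introduced in either appendix are local to that appendix.

**Step 1 (The linear bound).** Take $g=0$ and $f_i(z)=\frac12\|z\|^2-\langle\xi_i,z\rangle$, where $\xi_i=(\pm n^{-1/2},0,\dots,0)$ with independent uniform signs. Then $x_i^*=\xi_i$.

Fix the coins and all signs except the $i$th. If worker $i$ is silent in both resulting runs, the outputs coincide, so one of them has error at least $n^{-1/2}$ in block $i$. Hence, with probability at least $1/2$, worker $i$ transmits or its block has such an error.

A successful run has at most $n/10$ such blocks. Their expected number is thus at most $\frac23\cdot\frac n{10}+\frac n3=0.4n$, and the cost is at least $n/10$. In particular at least one round is needed. This proves the theorem when $K^*$ is bounded by an absolute constant.

**Step 2 (Parameters and codes).** Let $B=n^2(b+1)$, and let $M=2^\ell$ be the least power of two that is at least $4000n^3(B+n)$. Put $\gamma=\frac12M^{-2/(p-3)}$. Let $K$ be the largest even integer with

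$$K\le10^{-5}\min\{\gamma\sqrt\kappa,\ (\gamma^2n/\ell)^{1/3}\}.$$

We have $\ell\le C\log(nb)$ and $\gamma\ge\frac12(nb)^{-C/p}$. By Step 1 we may assume $K\ge4$, and then $K\ge cK^*$. Let $m$ be the least multiple of $10$ that is at least $200K\ell/\gamma$. Then

$$n\ge500K^2m/\gamma,\qquad \sqrt{\kappa-1}\ge10^4K/\gamma.\tag{5}$$

Call the elements of $[M]=\{1,\dots,M\}$ *addresses*. There are unit vectors $e_a\in\mathbb R^{p-2}$, one for each address, with

$$\langle e_a,e_{a'}\rangle\le1-\gamma\qquad(a\ne a').\tag{6}$$

Indeed, a cap of Euclidean radius $r\le1$ has normalized measure at most $r^{p-3}$. A maximal $r$-separated subset of the sphere therefore has at least $r^{-(p-3)}$ points, and we take $r=\sqrt{2\gamma}$.

There are also disjoint nonempty sets $\mathcal C_a\subset\{\pm1\}^m$, one for each address, with two properties.

- (C1) Distinct words of $\bigcup_a\mathcal C_a$ differ in at least $m/10$ positions.
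- (C2) In a uniformly random word of $\mathcal C_a$, any $m/10$ positions are independent uniform signs.

To construct them, identify signs with $\mathbb F_2$ and addresses with $\mathbb F_2^\ell$. Take a uniformly random $(m/2+\ell)\times m$ binary matrix $\Gamma$, and let $\mathcal C_a=\{(r,a)\Gamma:r\in\mathbb F_2^{m/2}\}$. At most $2^{0.47m}$ vectors have weight at most $m/10$. Some nonzero $(r,a)$ is mapped to one of them with probability at most $2^{\ell-0.03m}$. Some nonzero one of them is orthogonal to the first $m/2$ rows with probability at most $2^{-0.03m}$. These probabilities sum to less than one, and a matrix avoiding both events gives (C1) and (C2).

**Step 3 (A tree of groups).** To each address string $h$ of length $0,\dots,K-1$ we assign a group $S(h)$ of $m$ workers. For $\sigma\in[M]^K$, write $S_k(\sigma)=S(\sigma_1,\dots,\sigma_{k-1})$. We require three properties.

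- (T1) The groups $S_1(\sigma),\dots,S_K(\sigma)$ are disjoint.
- (T2) If $\sigma$ and $\sigma'$ first differ in position $k$, then $\bigcup_{j>k}S_j(\sigma)$ and $\bigcup_{j>k}S_j(\sigma')$ share at most $\gamma m/40$ workers.
- (T3) For every $h$ of length at most $K-2$ and every set $U$ of at most $n/200$ workers, fewer than $n$ addresses $a$ satisfy $|S(h,a)\cap U|>m/10$.

Choose the groups in order of increasing length. Each is drawn with fresh randomness, uniformly among the workers not used by its proper prefixes. At least $n/2$ workers are always available, and (T1) holds.

For (T2), condition on the $k$ common groups. The two unions are then independent uniform subsets of the remaining workers, each of size at most $Km$. Let $r=\lceil\gamma m/40\rceil\ge5K\ell$. By (5), they share at least $r$ workers with probability at most

$$\binom{Km}r\Big(\frac{2Km}n\Big)^r\le\Big(\frac{2\mathrm e(Km)^2}{nr}\Big)^r\le2^{-r}\le M^{-5K}.$$

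There are at most $M^{2K}$ pairs, so (T2) fails with probability at most $M^{-3K}$.

For (T3), condition on the groups of $h$ and of its prefixes. The groups $S(h,a)$ are then independent. Each meets $U$ in more than $m/10$ workers with probability at most $\binom m{m/10}100^{-m/10}\le2^{-m/10}\le M^{-20}$. So $n$ of them do so with probability at most $M^{-19n}$. There are at most $2^nM^K\le M^{2n}$ pairs $(h,U)$.

Hence an assignment satisfying (T1)–(T3) exists, and we fix one.

**Step 4 (The instances).** Let $\alpha=(3Km)^{-1/2}$. For an address $a$ and a sign $\beta$, put

$$q(a,\beta)=\alpha\,(1,e_a,\beta)\in\mathbb R^p.$$

A *path* is a pair $(\sigma,\omega)$ with $\sigma\in[M]^K$ and $\omega^k\in\mathcal C_{\sigma_k}$ for $1\le k\le K$. We index the positions of $\omega^k$ by the workers of $S_k(\sigma)$ in increasing order, and we set $\sigma_0=1$. A path defines a unit vector $z(\sigma,\omega)\in\mathbb R^{np}$. Its block $i$ is $q(\sigma_{k-1},\omega_i^k)$ if $i\in S_k(\sigma)$, and is zero if $i$ is in none of these groups. Let $\mathcal P$ be the convex hull of all such vectors.

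Worker $i$ receives a table $T_i:[M]\to\{\pm1\}$. Let $\mathcal K_i$ be the convex hull of $0$ and the points $q(a,T_i(a))$ for $a\in[M]$, and let $\mathcal K=\prod_i\mathcal K_i$. Define

$$g(x)=\frac{\kappa-1}2\operatorname{dist}(x,\mathcal P)^2,\qquad f_i(z)=\frac12\|z\|^2+\frac{\kappa-1}2\operatorname{dist}(z,\mathcal K_i)^2.\tag{7}$$

The cost $g$ does not depend on the tables. We use only tables in which some path $(\sigma,\omega)$ is *planted*, meaning that

$$T_i(\sigma_{k-1})=\omega_i^k\qquad\text{for all }i\in S_k(\sigma)\tag{8}$$

holds for $k=1,\dots,K$. Then $z^*=z(\sigma,\omega)$ lies in $\mathcal P\cap\mathcal K$, so $F(x^*)\le F(z^*)=1/2$. It follows that $\|x^*\|\le1$ and that $x^*$ is within $\varrho=(\kappa-1)^{-1/2}$ of both $\mathcal P$ and $\mathcal K$. Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. Thus Assumptions 1–3 hold.

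**Step 5 (A solution reveals $\sigma_{K/2}$).** Define $\lambda\in\mathbb R^{np}$ to be zero outside the planted groups, and for $i\in S_k(\sigma)$ let

$$\lambda_i=\frac1\alpha\Big(\frac1\gamma-\frac12,\ -\frac{e_{\sigma_{k-1}}}\gamma,\ \frac{\omega_i^k}2\Big).$$

For such $i$,

$$\langle\lambda_i,q(a,\beta)\rangle=\frac{1-\langle e_{\sigma_{k-1}},e_a\rangle}\gamma+\frac{\beta\omega_i^k-1}2.$$

If $a=\sigma_{k-1}$, this equals $0$ for $\beta=\omega_i^k$ and $-1$ for the other sign. If $a\ne\sigma_{k-1}$, it lies in $[0,2/\gamma]$ by (6). Hence $\langle\lambda,\cdot\rangle\ge0$ on $\mathcal K$, and $\langle\lambda,z^*\rangle=0$.

Let $z'=z(\sigma',\omega')$ come from a different path. If $\sigma'=\sigma$, then (C1) gives $\langle\lambda,z'\rangle\le-m/10$. Otherwise let $k$ be the first position where $\sigma'$ and $\sigma$ differ. The two paths use the same groups and addresses in their first $k$ steps. Those steps contribute at most $-m/10$, because the $k$th words differ. By (T1) and (T2), the later steps contribute at most $(2/\gamma)(\gamma m/40)$. In both cases,

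$$\langle\lambda,z'\rangle\le-m/20.\tag{9}$$

Write the projection $\bar x$ of $x^*$ onto $\mathcal P$ as a convex combination of path vectors, with total weight $\zeta$ on paths other than the planted one. Since $\|\lambda\|\le4Km/\gamma$ and $\bar x$ is within $2\varrho$ of $\mathcal K$, (9) gives

$$-8Km\varrho/\gamma\le\langle\lambda,\bar x\rangle\le-\zeta m/20.$$

By (5), $\zeta\le0.016$, and so $\|x^*-z^*\|\le\varrho+2\zeta\le0.04$.

Suppose $\|x-x^*\|^2\le1/10$. Then $\|x-z^*\|\le0.36$, so a path vector nearest to $x$ is within $0.72$ of $z^*$. On the other hand, suppose $\sigma'$ differs from $\sigma$ in one of the first $K/2$ positions. By (T2), each of $z'$ and $z^*$ then has at least $Km/2-m/40$ nonzero blocks on which the other vanishes. Each such block has squared norm $1/(Km)$, so $\|z'-z^*\|\ge0.9$. The hub can therefore recover $\sigma_{K/2}$ from $x$.

**Step 6 (Staged protocols).** In a *staged* protocol, each stage begins with the choice of a set of at most $n/200$ workers, based on the transcript so far. Only these workers act during the stage, and they may interact freely. We prove the following.

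*Claim:* There is a distribution on planted instances under which every deterministic staged protocol with fewer than $K/2$ stages and at most $2^B$ possible transcripts guesses $\sigma_{K/2}$ with probability less than $1/5$.

For $0\le k\le K$, define a law $\mathbb P_k$ as follows. Choose $\sigma$ uniformly, and choose each $\omega^j$ independently and uniformly in $\mathcal C_{\sigma_j}$. Impose (8) for steps $1,\dots,k$ only, and fill all other table entries with independent uniform signs. The distribution in the claim is $\mathbb P_K$. Under $\mathbb P_{k-1}$, the address $\sigma_k$ is uniform and independent of the tables and of $\sigma_1,\dots,\sigma_{k-1}$.

Each action of a worker is determined by its table and the earlier transcript. The tables producing a given partial transcript $\tau$ therefore form a product set $\prod_iA_i(\tau)$. Let $\mu(\tau)$ be its uniform measure. Let $\beta_i(\tau,a)$ be the mean of $T_i(a)$ for $T_i$ uniform in $A_i(\tau)$. By (T1), each table has at most one planted entry, so

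$$\mathbb P_k[\tau\mid\sigma]=\mu(\tau)\prod_{j\le k}L_j(\tau,\sigma),\qquad L_j(\tau,\sigma)=\mathbb E_{\omega\in\mathcal C_{\sigma_j}}\prod_{i\in S_j(\sigma)}\big(1+\omega_i\beta_i(\tau,\sigma_{j-1})\big).\tag{10}$$

Put $\nu=1/(10n)$. Call $a$ *exposed* by $\tau$ if $|\beta_i(\tau,a)|>\nu$ for some $i$. Subadditivity of entropy and Pinsker's inequality give

$$\sum_{i,a}\beta_i(\tau,a)^2\le2\ln(1/\mu(\tau)).$$

Also $\mathbb P_k[\tau]\le2^{Km}\mu(\tau)$ by (10), and the transcript after any fixed number of stages has entropy at most $B$ bits. Hence $\mathbb E_k\ln(1/\mu(\tau))\le B+n$. Under each $\mathbb P_k$, the expected number of exposed addresses is thus at most $200n^2(B+n)$.

**Step 7 (One secret per stage).** Pad the protocol with empty stages. Let $\tau_k$ be the transcript after $k-1$ stages, and let $U_k$ be the set chosen for stage $k$. Define $X_k$ to consist of

- the addresses exposed by $\tau_k$;
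- if $k<K$, the addresses $a$ with $|S(\sigma_1,\dots,\sigma_{k-1},a)\cap U_k|>m/10$;
- if $k=K/2$, the protocol's guess.

The set $X_k$ is determined by $\tau_k$ and $\sigma_1,\dots,\sigma_{k-1}$. By Step 6 and (T3),

$$\mathbb P_{k-1}[\sigma_k\in X_k]\le\frac{200n^2(B+n)+n+1}M\le\frac{0.06}n.\tag{11}$$

Let $\mathcal G_k$ be the event that $\sigma_j\notin X_j$ for all $1\le j\le k$. It is determined by $(\tau_k,\sigma)$. We show that

$$L_k(\tau_k,\sigma)\ge1-m\nu\qquad\text{on }\mathcal G_{k-1}.\tag{12}$$

For $k=1$ the transcript is empty and $L_1=1$. Let $k\ge2$. A worker $i\notin U_{k-1}$ has $A_i(\tau_k)=A_i(\tau_{k-1})$. Since $\sigma_{k-1}$ is not exposed by $\tau_{k-1}$, its factor in $L_k$ is at least $1-\nu$. At most $m/10$ workers of $S_k(\sigma)$ lie in $U_{k-1}$. Their factors are nonnegative, and by (C2) their product has mean $1$. This proves (12).

Combining (10)–(12) gives

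$$\mathbb P_k[\mathcal G_k]\ge(1-m\nu)\,\mathbb P_{k-1}[\mathcal G_k]\ge\mathbb P_{k-1}[\mathcal G_{k-1}]-m\nu-0.06/n.$$

Since $Km\le n$, we obtain $\mathbb P_K[\mathcal G_K]\ge0.84$. The guess is wrong on $\mathcal G_K$, which proves the claim.

**Step 8 (Rounds and schedules).** Take a protocol of accuracy $1/10$, and fix its coins so that it succeeds with probability at least $2/3$ under $\mathbb P_K$. By Step 5, it guesses $\sigma_{K/2}$ with at least this probability. The hub's messages are functions of the transcript and can be omitted. Each action of a worker, including silence, has at most $2^{b+1}$ possible values. So a protocol with at most $n^2$ actions has at most $2^B$ transcripts.

Suppose the protocol has $R$ rounds. We may assume $R\le n$. Split each round into at most $400$ stages of at most $n/200$ workers each. The claim gives $400R\ge K/2$, which proves (i).

Suppose it is scheduled with $N$ slots. We may assume $N\le n^2$. The list of slots is now fixed, because $g$ and the coins are fixed. Order the slots by time and cut the list into stages of at most $\lfloor n/200\rfloor$ slots, all but the last being full. The claim gives $400N/n+1\ge K/2$, so $N\ge nK/1600$. This proves (ii). ■

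## Appendix B
## Proof of Theorem 2

*Proof:* In Steps 1, 2, 5 and 6 we fix one worker and one epoch, and we drop the index $i$.

**Step 1 (Smoothing).** The function $\langle s,z\rangle-f(z)$ lies between $f^*(s)-\frac\kappa2\|z-z_s\|^2$ and $f^*(s)-\frac12\|z-z_s\|^2$, where $z_s$ is its maximizer. Integrating in (2) and conjugating gives

$$0\le\psi-f\le\tfrac12tp\ln\kappa.\tag{13}$$

The matrix $t\nabla^2\psi^*(s)$ is the covariance of the log-concave density proportional to the integrand in (2). The Brascamp–Lieb inequality [30] bounds it above by $tI$, and the Cramér–Rao inequality bounds it below by $(t/\kappa)I$. Hence $I\preceq\nabla^2\psi\preceq\kappa I$.

Every centered log-concave real random variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ [27, Lemma 2]. Thus $s\mapsto\psi^*(ts)/t$ is self-concordant, and so is its conjugate $\psi/t$ [29, Theorem 3.3.1]. Write $\|h\|_z=(h^T\nabla^2\psi(z)h/t)^{1/2}$ and $r=\|x-z\|_z$. We use two standard consequences [26, Section 4.1]:

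$$(1-r)\|h\|_z\le\|h\|_x\le\|h\|_z/(1-r)\qquad\text{if }r<1,\tag{14}$$

$$\langle\nabla\psi(x)-\nabla\psi(z),x-z\rangle\ge tr^2/(1+r).\tag{15}$$

**Step 2 (The records define one convex function).** Using all records made by the end of the epoch, define

$$\phi=\psi+\sum_a\pi_a(Q_a-\psi).$$

On the ellipsoid $\|z-\hat x_a\|_a\le\delta$, the weights $\pi_1,\dots,\pi_a$ sum to one and all later weights vanish. After line 3 of Algorithm 1, $x^k$ lies in such an ellipsoid. Hence $s^k=\nabla\phi(x^k)$ exactly, for every iteration of the epoch. We claim that, for small $c_0$,

$$|\phi-f|\le tp\ln(2\kappa),\qquad \tfrac12\nabla^2\psi\preceq\nabla^2\phi\preceq2\nabla^2\psi.\tag{16}$$

Fix $z$. Only the records with $\|z-\hat x_a\|_a\le2\delta$ affect $\phi$ near $z$, and we consider only these. By (14), their norms agree with $\|\cdot\|_z$ within a factor $1.1$. In the norm $\|\cdot\|_z$, their anchors are within $2.2\delta$ of $z$. By the censoring rule they are also at least $0.8\delta$ apart. Comparing volumes shows that there are at most $2^{3p}$ of them.

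Let $\partial$ denote differentiation at $z$ along a direction $h$ with $\|h\|_z=1$. The rounding tolerances, Taylor's formula and (14) give

$$|\partial^l(Q_a-\psi)|\le Ct\delta^{3-l},\qquad l=0,1,2.\tag{17}$$

Put $\tilde\chi_a=\chi_a(z)+2^{-3p}$ and $P_a=\sum_{a'<a}\tilde\chi_{a'}$. For $\xi\in[0,1]$ we have $\xi^{3p-2}\le4(\xi^{3p}+2^{-3p})$. Therefore $|\partial^l\chi_a|\le C(p/\delta)^l\tilde\chi_a$.

A product of the factors $1-\chi_{a'}$ over $a'<a$, with at most two factors omitted, is at most $\exp(3-P_a)$. The product rule now yields

$$\sum_a|\partial^l\pi_a|\le C(p/\delta)^l\sum_a\tilde\chi_a(1+P_a)^2\exp(-P_a)\le C(p/\delta)^l.$$

For the last inequality, compare the sum with $\int_0^\infty(1+\xi)^2\exp(-\xi)\,d\xi$, using that the increments $\tilde\chi_a$ of $P_a$ are at most $2$.

With (17), this gives $|\phi-\psi|\le Ct\delta^3$ and $|\partial^2(\phi-\psi)|\le Ctp^2\delta=Cc_0t$. Since $\partial^2\psi=t$, these bounds and (13) prove (16).

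**Step 3 (Energy inequality).** In this step and the next, $\phi(x)=\sum_i\phi_i(x_i)$ is the sum of the functions of the current epoch, and $\Phi=g+\phi$. Then $\phi$ is $\frac12$-strongly convex and $2\kappa$-smooth, and $\Phi$ is $3\kappa$-smooth. Define

$$G(x,w)=\phi(x)+\phi^*(w)-\langle w,x\rangle\ \ge\ \frac{\|w-\nabla\phi(x)\|^2}{4\kappa}.$$

Since $G(x^k,s^k)=0$, for all $x'$ and $w$ we have

$$\langle s^k-w,x^k-x'\rangle=G(x^k,w)+G(x',s^k)-G(x',w).\tag{18}$$

By convexity in the second argument, the dissipation at scale $j$ satisfies

$$d_j^k:=G(x^k,w_j^{k-1})-G(x^k,w_j^k)\ge\theta_jG(x^k,w_j^{k-1})\ge0.\tag{19}$$

This also holds block by block, with $d_j^k=\sum_id_{ij}^k$.

Put $\omega_j=(1-\theta_j)/J$ and $b_j=\theta/(\theta_j-\theta)$. Then $\sum_j\omega_j\le1$, $b_j\le1/3$, and

$$u^k=\nabla\Phi(x^k)+\sum_j\omega_j(s^k-w_j^{k-1}).$$

Define

$$Z^k=\frac{\theta^2}{2\eta}\|v^k-x^*\|^2,\qquad W_j^k=G(x^k,w_j^k)+b_jG(x^*,w_j^k),$$

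$$V^k=Z^k+\Phi(x^k)-\Phi(x^*)+\sum_j\omega_jW_j^k.$$

We prove that, for $k\ge1$,

$$V^k\le(1-\theta)V^{k-1}-\frac12\sum_j\omega_jd_j^k+G(x^{k-1},s^{k-1}),\tag{20}$$

where all terms use the function $\phi$ of iteration $k$. The last term vanishes unless $k$ begins an epoch.

Let $\xi=(1-\theta)(x^k-x^{k-1})+\theta(x^k-x^*)$. Lines 2 and 6 give

$$\theta\big[(1-\theta)v^{k-1}+\theta x^k-x^*\big]=\xi+(1-\theta)\eta u^{k-1}.$$

By line 7, subtracting $\eta u^k$ from this vector gives $\theta(v^k-x^*)$. Expand the square, and use convexity of the squared norm together with $\theta^2\le\eta/3$. This yields

$$Z^k\le(1-\theta)Z^{k-1}+\frac\theta6\|x^k-x^*\|^2-\langle u^k,\xi\rangle+\frac\eta2\|u^k\|^2-(1-\theta)\eta\langle u^k,u^{k-1}\rangle.\tag{21}$$

The last two terms equal $\frac\eta2\|u^k-(1-\theta)u^{k-1}\|^2-\frac\eta2(1-\theta)^2\|u^{k-1}\|^2$. Since $\theta\le1/4$, this is at most $\eta\|u^k-u^{k-1}\|^2$.

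Let $D=\Phi(x^{k-1})-\Phi(x^k)-\langle\nabla\Phi(x^k),x^{k-1}-x^k\rangle$, and let $D_*=G(x^*,s^k)\ge\frac14\|x^k-x^*\|^2$. Convexity of $g$ gives

$$\langle\nabla\Phi(x^k),\xi\rangle\ge\Phi(x^k)-\Phi(x^*)-(1-\theta)\big(\Phi(x^{k-1})-\Phi(x^*)\big)+(1-\theta)D+\theta D_*.\tag{22}$$

Next, $G(x^*,w_j^k)\le(1-\theta_j)G(x^*,w_j^{k-1})+\theta_jD_*$. By the choice of $b_j$,

$$b_jG(x^*,w_j^k)-(1-\theta)b_jG(x^*,w_j^{k-1})\le\tfrac43\theta D_*-\theta G(x^*,w_j^{k-1}).$$

Combining this with (18) for $x'=x^{k-1}$ and $x'=x^*$ gives

$$\langle s^k-w_j^{k-1},\xi\rangle\ge W_j^k-(1-\theta)W_j^{k-1}+d_j^k-\tfrac13\theta D_*.\tag{23}$$

Since $\frac23\theta D_*\ge\frac\theta6\|x^k-x^*\|^2$, inequalities (21)–(23) imply

$$V^k\le(1-\theta)V^{k-1}-(1-\theta)D-\sum_j\omega_jd_j^k+\eta\|u^k-u^{k-1}\|^2.$$

Finally, with $\tilde s=\nabla\phi(x^{k-1})$,

$$u^k-u^{k-1}=\big[\nabla\Phi(x^k)-\nabla\Phi(x^{k-1})\big]+\big[s^k-\tilde s\big]-\frac1J\sum_j\theta_j(s^k-w_j^{k-1})+2\big[\tilde s-s^{k-1}\big].$$

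By smoothness and (19), the squared norms of these four terms are at most $6\kappa D$, $4\kappa D$, $4\kappa\sum_j\omega_jd_j^k$ and $16\kappa G(x^{k-1},s^{k-1})$. Hence

$$\eta\|u^k-u^{k-1}\|^2\le0.4D+0.16\sum_j\omega_jd_j^k+0.64\,G(x^{k-1},s^{k-1}),$$

and (20) follows.

**Step 4 (Convergence and total dissipation).** Put $\Delta_e=\kappa2^{-e}$. By (16), $|\Phi-F|\le\Delta_e$ in epoch $e$, so

$$V^k\ge\tfrac12\|x^k-x^*\|^2-2\Delta_e.\tag{24}$$

We show by induction that $V\le10\Delta_e$ at the end of epoch $e$. For $e=0$, smoothness gives $V^0\le\frac16+3\kappa+\frac\kappa3\le10\kappa$.

On passing to epoch $e$, both $\phi$ and $\phi^*$ change by at most $3\Delta_e$ everywhere. So $V$ increases by at most $14\Delta_e$, to at most $34\Delta_e$, and the last term of (20) is at most $6\Delta_e$. Thus $V^k\le40\Delta_e$ throughout the epoch. Since $(1-\theta)^{2/\theta-1}\le1/4$, the induction is complete.

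By (24), $\|x^k-x^*\|^2\le84\Delta_e$ in epoch $e$. This proves the accuracy and the bound on rounds. It also bounds the norms of all anchors by $C\sqrt\kappa$. By Assumption 3, (13) and convexity, all transmitted numbers are then at most polynomial in $\kappa$. The tolerances are at least inverse polynomial in $np\kappa/\varepsilon$, which gives the stated message length.

Summing (20) over epoch $e\ge1$ and using $V^k\ge-2\Delta_e$ gives $\sum_{k,j}\omega_jd_j^k\le92\Delta_e$. Since $\omega_j\ge1/(2J)$,

$$\sum_{k\text{ in epoch }e}\ \sum_{i,j}d_{ij}^k\le184J\Delta_e=184\,Jnp\,t_e\ln(2\kappa).\tag{25}$$

**Step 5 (Dissipation controls distance).** Return to one worker and one epoch. Let $\operatorname{dist}$ be the Riemannian distance on $\mathbb R^p$ defined by the norms $\|\cdot\|_z$. Put $z_j^k=\nabla\phi^*(w_j^k)$. For $0<\nu\le1/64$ we claim that

$$\max\big\{\operatorname{dist}(z_j^{k-1},z_j^k),\ \theta_j\operatorname{dist}(z_j^k,x^k)\big\}\le64\nu\theta_j+\frac{4d_j^k}{t\nu}.\tag{26}$$

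Write $x=x^k$ and $s=s^k$. Consider the flow $\dot w=s-w$ with $z=\nabla\phi^*(w)$. Along it, $G(x,w)$ decreases at the rate $\Pi=\langle s-w,x-z\rangle$. Let $\rho=t^{-1}\max_{\|h\|_z\le1}\langle s-w,h\rangle$. By (16), $\|\dot z\|_z\le2\rho$.

For $\|h\|_z\le1/2$, (14) and (16) give $\phi(z+h)\le\phi(z)+\langle w,h\rangle+4t\|h\|_z^2$. Therefore

$$\Pi\ge G(z,s)\ge\langle s-w,h\rangle-4t\|h\|_z^2.$$

Maximizing over $\|h\|_z=\nu$ gives

$$\rho\le4\nu+\Pi/(t\nu).\tag{27}$$

The flow carries $w_j^{k-1}$ to $w_j^k$ in time $-\ln(1-\theta_j)\le2\theta_j$, and $G$ drops by $d_j^k$ on the way. Integrating (27) proves the first bound in (26).

For the second, start the flow at $w_j^k$ and stop it as soon as $\rho\le8\nu$. Until then, (27) gives $\rho\le2\Pi/(t\nu)$, so $z$ travels a length of at most $4G(x,w_j^k)/(t\nu)$. By (19), $G(x,w_j^k)\le d_j^k/\theta_j$.

At the stopping point let $r=\|x-z\|_z$. By (15) and (16), $tr^2/(2+2r)\le\Pi\le t\rho r$. Hence $r\le32\nu\le1/2$, and (14) gives $\operatorname{dist}(z,x)\le64\nu$. This proves (26).

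**Step 6 (Combining the scales).** Let $I=\{k,\dots,k'\}$ lie in the epoch, with $2\le|I|\le2^J$. Put

$$R_j=64\nu+\frac4{t\nu}\sum_{l\in I}d_j^l,$$

and choose $j_0$ with $2^{j_0}\le|I|<2^{j_0+1}$.

Let $2\le j\le j_0$ and $l\in I$. Take a window of $2^j$ consecutive indices in $I$ that contains $l$. By (26), the average of $\operatorname{dist}(z_j,x)+\operatorname{dist}(z_{j-1},x)$ over this window is at most $R_j+R_{j-1}$. Within the window, $z_j$ moves by at most $R_j$ and $z_{j-1}$ by at most $2R_{j-1}$. Hence

$$\operatorname{dist}(z_{j-1}^l,z_j^l)\le2R_j+3R_{j-1}.$$

Inequality (26) also gives $\operatorname{dist}(x^l,z_1^l)\le2R_1$ and $\operatorname{dist}(z_{j_0}^k,z_{j_0}^{k'})\le2R_{j_0}$. Now pass from $x^k$ through $z_1^k,\dots,z_{j_0}^k$ to $z_{j_0}^{k'}$, and back through the scales to $x^{k'}$. This yields

$$\operatorname{dist}(x^k,x^{k'})\le12\sum_{j=1}^JR_j=768J\nu+\frac{48}{t\nu}\sum_{l\in I}\sum_jd_j^l.\tag{28}$$

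**Step 7 (Counting transmissions).** Suppose a worker transmits at consecutive transmission times $k<k'$ in one epoch. In the norm of the record made at time $k$, the point $x_i^k$ is within $\delta/10$ of the anchor, while $x_i^{k'}$ is farther than $\delta$ from it. By (14), $\operatorname{dist}(x_i^k,x_i^{k'})\ge\delta/2$.

An epoch has $2^{J+3}$ iterations, so each worker has at most eight such pairs with $k'-k\ge2^J$. For every other pair, (28) with $\nu=\delta/(3072J)$ gives

$$\sum_{l=k}^{k'}\sum_jd_{ij}^l\ge\frac{c\,t\delta^2}J.$$

Each iteration belongs to at most two of a worker's intervals. By (25), the number of transmissions in the epoch is therefore at most

$$9n+\frac{CJ^2np\ln(2\kappa)}{\delta^2}=O(np^5\log^3\kappa).$$

Epoch $0$ has $n$ transmissions, and there are $E=O(\log(\kappa/\varepsilon))$ further epochs. This completes the proof. ■

## References

[1] Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, "Communication-censored ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 67, no. 10, 2019.

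[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

[3] W. Li, Y. Liu, Z. Tian, and Q. Ling, "Communication-censored linearized ADMM for decentralized consensus optimization," 2019, arXiv:1909.06724.

[4] C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, "Communication efficient distributed learning with censored, quantized, and generalized group ADMM," 2020, arXiv:2009.06459.

[5] Z. Zhang, S. Yang, and W. Xu, "Decentralized ADMM with compressed and event-triggered communication," 2023, arXiv:2301.09981.

[6] T. Chen, G. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. NeurIPS*, 2018.

[7] K. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

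[8] Q. Ling, Y. Liu, W. Shi, and Z. Tian, "Weighted ADMM for fast decentralized network optimization," *IEEE Trans. Signal Process.*, vol. 64, no. 22, 2016.

[9] J. Mota, J. Xavier, P. Aguiar, and M. Püschel, "D-ADMM: A communication-efficient distributed algorithm for separable optimization," *IEEE Trans. Signal Process.*, vol. 61, no. 10, 2013.

[10] W. Yin, X. Mao, K. Yuan, Y. Gu, and A. Sayed, "A communication-efficient random-walk algorithm for decentralized optimization," 2018, arXiv:1804.06568.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[13] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," 2024, arXiv:2407.02020.

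[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[15] M. Dereziński, E. Epperly, and R. Meyer, "The matrix-vector complexity of $Ax=b$," 2026, arXiv:2602.04842.

[16] J. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, 1987.

[17] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[18] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, no. 4, 1994.

[19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

[20] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," 2022, arXiv:2208.03811.

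[21] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[22] Y. T. Lee, Z. Song, and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," in *Proc. COLT*, 2019.

[23] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, 1993.

[24] L. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[25] H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan, "Secure computation from random error correcting codes," in *Proc. EUROCRYPT*, 2007.

[26] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[27] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," 2015, arXiv:1412.1587.

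[28] G. Zames and P. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.

[29] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[30] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, 1976.
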